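# Estimating the derivatives of a variance function when the mean is only bounded: a square-root threshold for the noise tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies estimation of the derivatives $r^{(m)}$, $m\ge0$, of the variance function in a heteroscedastic model whose mean is an arbitrary unknown function with a known bound. The variance function is bounded away from zero and infinity, and $r^{(m)}\in B^s_{p,q}$ with $s>1/p$. The noise is i.i.d. and independent of a design whose density is bounded below. We consider the class of standardized noise laws whose tails are at least of order $\exp(-Cx^a)$. For $a\le1/2$, an adaptive estimator that does not know the noise law recovers $r^{(m)}/\int r$ at the known-mean rate under $L^{\tilde p}$ $(1\le\tilde p<\infty)$ risk, up to a factor $n^{o(1)}$. For power tails this factor is polylogarithmic. For $1/2<a<1$ and sufficiently wide classes, the minimax risk is $\exp\{-(\ln n)^{(1-a)/a+o(1)}\}$, so no polynomial rate holds uniformly over the class. If the noise law is known, the same results hold for $r^{(m)}$ itself.

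**Keywords:** variance function; derivative estimation; unknown mean; heavy tails; characteristic function; minimax rate

**Mathematics Subject Classification:** 62G08, 62G20, 62C20, 60E10

## 1. Introduction

We observe independent pairs $(X_i,Y_i)$ from the model

$$Y_i=f(X_i)U_i+g(X_i),\qquad i\in\{1,\dots,n\}.\tag{1.1}$$

Here $X_i\in[0,1]$, and the noise $U_i$ is independent of $X_i$ with mean zero and variance one. The aim is to estimate the derivatives of the variance function $r=f^2$. Kou and Zhang [1] constructed wavelet estimators for this problem and derived their rates over Besov spaces. They assume that $g$ is bounded and known, and they impose no smoothness on it. We ask what remains of their rates when $g$ is bounded and unknown.

The usual way to handle an unknown mean is to assume that it is smooth. Hall and Carroll [2], Wang et al. [3], Cai and Wang [4] and Shen et al. [5] studied how this smoothness affects variance estimation. Recent results for a constant variance in higher dimensions are given by Aronow and Lopatto [6] and Dobriban et al. [7]. The minimax exponents in this literature tend to zero with the smoothness of $g$.

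Without smoothness, neighbouring observations say nothing about each other's means, and the problem resembles deconvolution with an unknown noise level. Matias [8] and Butucea and Matias [9] found logarithmic rates in such problems. For Gaussian noise, bounded means and a constant variance, Kotekal [10] obtained the minimax squared error $(\ln\ln n/\ln n)^2$.

It has long been known that non-Gaussian laws can help identification (Reiersøl [11]). In partially linear models they reduce the effect of a small error in a fitted regression function; see Mackey et al. [12] and Jin et al. [13]. In our setting no fit of $g$ has uniformly small error. Heteroscedasticity can also be read from extreme observations when the tails are regular (Einmahl et al. [14]), but we assume no such regularity.

We show that a lower bound on the noise tail can replace all knowledge of the mean except its bound. Suppose that $r$ is bounded away from zero and $s>1/p$; the full assumptions are in Section 2. If $\mathrm P(|U|>x)$ is at least of order $\exp(-C\sqrt x)$, the exponent of [1] is attained uniformly over all measurable means with a given bound. If $\sqrt x$ is replaced by $x^a$ with $1/2<a<1$, the minimax risk over the resulting class decays more slowly than every power of $n$, and we determine its order on the doubly logarithmic scale. When the noise law is unknown, these statements concern $r$ up to a multiplicative constant, which cannot be recovered. We know of no earlier result giving the known-mean exponent under boundedness of the mean alone.

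The upper bounds rest on an inequality (Lemma 4.1) which says that a bounded summand can imitate a change of scale only if the noise has light tails. The estimator takes the simplest function that passes a family of local tests. This principle comes from Nemirovski [15] and Davies and Kovac [16], and the use of dyadic partitions follows Donoho [17]. The lower bound uses moment matching, as in [3, 10]. Its new ingredient is a heavy-tailed law whose characteristic function is extremely close to the exponential of a polynomial. By Marcinkiewicz's theorem [18], exact equality is possible only for Gaussian laws.

We now recall the approximation tools. Fix $m\in\{0,1,\dots\}$, put $\beta=s+m$, and fix an integer $d>\beta$. Let $\phi,\psi$ be a Daubechies scaling function and wavelet of class $C^d$. Write $\psi_{-1,k}=\phi(\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$. For $1\le p<\infty$ and $1\le q\le\infty$, the Besov norm of $h=\sum_{j,k}\theta_{j,k}\psi_{j,k}$ is

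$$\|h\|_{B^\beta_{p,q}}=\Big\|\big(2^{j(\beta+1/2-1/p)}\|\theta_{j,\cdot}\|_p\big)_{j\ge-1}\Big\|_q,$$

and $B^\beta_{p,q}([0,1])$ consists of restrictions, with the quotient norm; see [19]. A dyadic interval is a set $[k2^{-j},(k+1)2^{-j})\subset[0,1)$, and $j$ is its level. We write $A\lesssim A'$ if $A\le CA'$, and $A\sim A'$ if also $A'\lesssim A$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

**Lemma 1.1.** *Let $s>1/p$ and $\|r\|_{B^\beta_{p,q}}\le M$. For each dyadic interval $I$ there is a polynomial $Q_I$ of degree less than $d$ such that*

$$b_I:=\max_{0\le i\le m}|I|^i\sup_I|r^{(i)}-Q_I^{(i)}|\quad\text{satisfies}\quad\sum_{|I|=2^{-j}}b_I^p\lesssim2^{-j(\beta p-1)}.$$

*Proof.* Extend $r$ to $\mathbb R$ with norm at most $2M$. For $I$ of level $j$, let $Q_I$ be the Taylor polynomial, at the left end of $I$, of the sum of the levels $l<j$. Let $a_{l,I}$ be the largest value of $2^{l/2}|\theta_{l,k}|$ among the wavelets whose supports meet $I$. Then

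$$b_I\lesssim\sum_{l<j}2^{(l-j)d}a_{l,I}+\sum_{l\ge j}2^{(l-j)m}a_{l,I}.$$

The $\ell_p$ norm of $(a_{l,I})_I$ is $\lesssim2^{\max(j-l,0)/p}2^{-l(\beta-1/p)}$. Sum over $l$, using $d>\beta$ and $\beta-1/p>m$. □

The next lemma states the classical inequalities of Markov and Bernstein; see [20, Chapter 4].

**Lemma 1.2.** *Let $Q$ be a polynomial of degree at most $k$, where $k\ge1$.*

*(i) On every interval $I$, $\sup_I|Q'|\le2k^2|I|^{-1}\sup_I|Q|$.*

*(ii) If $|Q|\le1$ on $[-\tau,\tau]$, then $|Q(\tau z)|\le|z+\sqrt{z^2-1}|^k$, with the branch of modulus at least one. In particular, $|Q|\le C$ on $\{|\operatorname{Re}z|\le\tau/2,\ |\operatorname{Im}z|\le\tau/k\}$, and $|Q|\le C^k$ on any fixed bounded set.*

## 2. Estimators and main theorem

Let $M\ge2$ be a known constant. We make the following assumptions on the model (1.1).

**A1:** $f=\sqrt r$, $1/M\le r\le M$, and $\|r\|_{B^{s+m}_{p,q}([0,1])}\le M$ with $s>1/p$.

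**A2:** The function $g$ is measurable and $|g|\le M$.

**A3:** The $X_i$ are i.i.d. with an unknown density that is at least $1/M$ on $[0,1]$.

**A4:** The $U_i$ are i.i.d. copies of $U$, independent of the design, with $\mathrm E U=0$ and $\mathrm E U^2=1$.

For a constant $c_0\in(0,1)$, let $\mathcal U_a$ be the class of laws satisfying A4 and, for all $x\ge0$,

$$\mathrm P(|U|>x)\ge\begin{cases}c_0\exp(-x^a/c_0),&0<a<1,\\ c_0(1+x)^{-1/c_0},&a=0.\end{cases}\tag{2.1}$$

Let $\varphi$ be the characteristic function of $U$. Many laws with lighter tails are covered by the following pole condition.

**(P):** The function $\varphi'/\varphi$ extends from a real neighbourhood of $0$ to a meromorphic function on a domain of $\mathbb C$, and no characteristic function of a bounded random variable vanishes at all of its poles.

We now construct the estimators. Let $\mathcal G_B$ be the set of probability laws on $[-B,B]$, and let $\varphi_G$ be the characteristic function of $G$. Define

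$$D(\Phi,\Phi'):=\inf_{G,G'\in\mathcal G_{M^2}}\ \sup_{|t|\le1}\big|\Phi(t)\varphi_G(t)-\Phi'(t)\varphi_{G'}(t)\big|.\tag{2.2}$$

This discrepancy vanishes when two laws become equal after a suitable bounded independent variable is added to each.

For a dyadic interval $I$, let $n_I$ be the number of design points in $I$. For a positive function $\rho$, put

$$\hat\Phi_{\rho,I}(t):=\frac1{n_I}\sum_{X_i\in I}\exp\Big(\frac{\mathrm itY_i}{\sqrt{\rho(X_i)}}\Big),\qquad\lambda_I:=\frac{\ln n}{\sqrt{n|I|}},$$

with $\hat\Phi_{\rho,I}=1$ if $n_I=0$.

A *candidate* is a pair $(\mathcal I,\rho)$. Here $\mathcal I$ is a partition of $[0,1)$ into dyadic intervals with $\lambda_I\le1$, and $\rho:[0,1)\to[1/(2M),2M]$ is a polynomial of degree less than $d$ on each cell. A candidate is *admissible* if

$$D(\hat\Phi_{\rho,J},\hat\Phi_{\rho,J'})\le\kappa\lambda_J\tag{2.3}$$

for all dyadic $J,J'$ of equal length with $\lambda_J\le1$, each contained in some cell of $\mathcal I$. The constant $\kappa$ depends only on $M$ and is fixed in Lemma 4.4.

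Let $(\hat{\mathcal I},\hat r)$ be a measurable choice of an admissible candidate minimizing

$$W(\mathcal I):=\sum_{I\in\mathcal I}|I|\big(\lambda_I|I|^{-m}\big)^{\tilde p}.$$

Set $\hat r=1$ if there is none. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $d$ on the dyadic intervals of level $j$. With derivatives taken cell by cell, the nonlinear estimator and its projected version are

$$\hat r_n^{non}:=\frac{\hat r^{(m)}}{\int_0^1\hat r},\qquad\hat r_n^{pro}:=\frac{(\Pi_{j_*}\hat r)^{(m)}}{\int_0^1\hat r}.\tag{2.4}$$

For an estimator $\hat h$ and a class $\mathcal U$ of noise laws, write

$$R_n(\hat h,\mathcal U):=\sup\mathrm E\Big\|\hat h-\frac{r^{(m)}}{\int_0^1r}\Big\|_{\tilde p}^{\tilde p},$$

where the supremum is over all models satisfying A1–A4 with noise law in $\mathcal U$. The exponent of [1] is

$$\delta:=\min\Big\{\frac s{2s+2m+1},\ \frac{s-1/p+1/\tilde p}{2(s-1/p)+2m+1}\Big\}.$$

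**Main theorem.** *Consider the model (1.1) under A1–A4, with $1\le\tilde p<\infty$ and $n$ sufficiently large.*

*(a) The nonlinear estimator satisfies*

$$R_n(\hat r_n^{non},\mathcal U)\le\ell_n\,n^{-\tilde p\delta},\tag{2.5}$$

*where*

$$\ell_n=\begin{cases}(\ln n)^C,&\mathcal U=\mathcal U_0,\\ \exp\{C(\ln n/\ln\ln n)^{a/(1-a)}\},&\mathcal U=\mathcal U_a,\ 0<a\le1/2,\\ \exp\{C\ln n/\ln\ln n\},&\mathcal U\text{ is one fixed law satisfying (P)}.\end{cases}\tag{2.6}$$

*In each case $\ell_n=n^{o(1)}$.*

*(b) If $1/2<a<1$ and $2^{j_*}\sim\exp\{(\ln n)^{(1-a)/a}/\ln\ln n\}$, then*

$$R_n(\hat r_n^{pro},\mathcal U_a)\le\exp\{-c(\ln n)^{(1-a)/a}/\ln\ln n\}.\tag{2.7}$$

*(c) Let $M$ exceed the Besov norm of the constant $1$, and let $c_0$ be sufficiently small, depending on $a$. Then*

$$\inf_{\hat h}R_n(\hat h,\mathcal U_a)\ge\begin{cases}c\,n^{-\tilde p\delta},&0\le a\le1/2,\\ \exp\{-(\ln n)^{(1-a)/a+o(1)}\},&1/2<a<1.\end{cases}\tag{2.8}$$

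*Both bounds hold even if the design is uniform and the noise law is revealed. The first holds even if $g=0$.*

*If the noise law is known, add the tests $D(\hat\Phi_{\rho,J},\varphi)\le\kappa\lambda_J$ to (2.3) and omit the denominators in (2.4). Then (a)–(c) hold with target $r^{(m)}$.*

**Remark 1.** Under the conditions of (c), the minimax risk over $\mathcal U_a$ is

$$n^{-\tilde p\delta+o(1)}\quad(0\le a\le1/2),\qquad\exp\{-(\ln n)^{(1-a)/a+o(1)}\}\quad(1/2<a<1).$$

The polynomial exponent therefore drops from its known-mean value to zero at $a=1/2$, with no intermediate values.

**Remark 2.** The estimator $\hat r_n^{non}$ uses only $M,d,m,\tilde p$ and the data. It adapts to $s,p,q$, the design density and the noise law. Unlike [1], we need no boundary conditions and no moments beyond the second. We do require $r\ge1/M$, and we require $s>1/p$ in all cases.

**Remark 3.** Normalization is unavoidable when the noise law is unknown. A mean that takes independent random values on $n^3$ equal cells acts on the sample as independent noise, apart from an event of probability $O(1/n)$ under uniform design. Let $U'$ be a standardized Student variable and $V$ an independent random sign. Then $f(X)(U'+V)$ can be read as having variance function $2r$ and mean zero, or variance function $r$ and a bounded mean.

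## 3. Examples

We illustrate the theorem with particular noise laws, each centred and scaled to have variance one.

Condition (2.1) requires no density, symmetry or regular variation. With a suitable $c_0$, Student and Pareto laws with finite variance belong to $\mathcal U_0$. So does any finite-variance mixture that gives one of them positive weight. Lognormal laws belong to $\mathcal U_a$ for every $a\in(0,1)$, and Weibull laws with shape at most $1/2$ belong to $\mathcal U_{1/2}$.

The characteristic function of a bounded variable is positive on the imaginary axis. Hence (P) holds whenever $\varphi'/\varphi$ has a pole on that axis. This covers the Laplace, logistic and gamma laws.

By Jensen's formula, the characteristic function of a bounded variable has $O(R)$ zeros in the disc of radius $R$. For a mixture of two centred normal laws with different variances, the zeros of $\varphi$ solve $e^{bz^2}=-b'$ for some $b,b'>0$. There are of order $R^2$ such zeros in that disc, so (P) holds.

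Gaussian and bounded laws fail (P). For Gaussian noise, polynomial rates for the variance are excluded by [10]. For bounded noise, let $U'$ be an independent copy of $U$. When the bound on the mean is large enough, either term of $f_0(X)U+f_1(X)U'$ can be absorbed into the mean as in Remark 3. Uniformly consistent estimation is then impossible.

**Table 1.** Loss relative to $n^{-\tilde p\delta}$ guaranteed by part (a).

| Noise law | Condition | Factor $\ell_n$ |
|---|---|---|
| Student, Pareto | $\mathcal U_0$ | $(\ln n)^C$ |
| Lognormal; Weibull with shape $\le1/2$ | $\mathcal U_{1/2}$ | $n^{C/\ln\ln n}$ |
| Laplace, logistic, gamma | (P) | $n^{C/\ln\ln n}$ |
| Mixture of two centred normals with unequal variances | (P) | $n^{C/\ln\ln n}$ |

## 4. Proof of main theorem

### 4.1. Auxiliary results

Put $B=3M^3$, $\tau=1/(8B)$ and $\epsilon_0=2\ln(2M)$. For $0\le\epsilon\le\epsilon_0$, define

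$$\Delta(\epsilon):=\inf_{G,G'\in\mathcal G_B}\ \sup_{|t|\le\tau}\big|\varphi(t)\varphi_G(t)-\varphi(e^{-\epsilon}t)\varphi_{G'}(t)\big|.\tag{4.1}$$

This measures how well bounded summands can hide a change of scale.

**Lemma 4.1.** *Assume A4. There are $c,C>0$, depending only on $M$, with the following property. For $0<\epsilon\le\epsilon_0$, every integer $k\ge4$ with $k!\ge1/\epsilon$, and every $v\ge1$,*

$$\mathrm P(|U|>kv)^{3/2}\le C\sqrt v\Big(\sqrt{k\Delta(\epsilon)/\epsilon}+k^Ce^{-cv}\Big).\tag{4.2}$$

*Proof.* Fix $G,G'$ and let $\eta$ be the supremum in (4.1). It suffices to prove (4.2) with $\eta$ in place of $\Delta(\epsilon)$. We may assume $k\eta\le\epsilon$, since otherwise the bound is trivial.

On the disc $|z|\le4\tau$, both $\varphi_G$ and $\varphi_{G'}$ are within $e^{1/2}-1<2/3$ of $1$. Thus $h=\log\varphi_{G'}-\log\varphi_G$ is analytic there, with $h(0)=0$ and $|h|\le3|\varphi_{G'}-\varphi_G|$. For real $|t|\le\tau$,

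$$|\log\varphi(t)-\log\varphi(e^{-\epsilon}t)-h(t)|\lesssim\eta,\qquad|\log\varphi(t)-\log\varphi(e^{-\epsilon}t)|\lesssim\epsilon|t|.\tag{4.3}$$

In particular, $|\varphi_{G'}-\varphi_G|\lesssim\epsilon$ on $[-\tau,\tau]$.

The Taylor polynomial of degree $k$ of $\varphi_{G'}-\varphi_G$ has error at most $2\sum_{j>k}2^{-j}/j!\le\epsilon$ on the disc. Lemma 1.2(ii) therefore gives $|h|\lesssim\epsilon$ on the rectangle

$$\mathcal R=\{|\operatorname{Re}z|\le\tau/2,\ |\operatorname{Im}z|\le\tau/k\}.$$

The maximum principle applied to $h(z)/z$ improves this to

$$|h(z)|\lesssim\epsilon\min(1,k|z|),\qquad z\in\mathcal R.\tag{4.4}$$

Define $\Psi(z)=\sum_{j\ge0}h(e^{-j\epsilon}z)$. By (4.4), the series converges uniformly on $\mathcal R$ and $|\Psi|\lesssim\ln k$. Hence $|e^\Psi|\le k^C$ on $\mathcal R$. For real $|t|\le\tau/2$, telescoping and (4.3)–(4.4) give

$$|\log\varphi(t)-\Psi(t)|\lesssim\sum_{j\ge0}\min(\eta,\epsilon ke^{-j\epsilon})\le\sum_{j\ge0}\sqrt{\eta\epsilon k}\,e^{-j\epsilon/2}\lesssim\sqrt{k\eta/\epsilon}.$$

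Since $k\eta\le\epsilon$, the same bound holds for $|\varphi(t)-e^{\Psi(t)}|$.

Let $Z$ be an independent standard normal variable. The density of $U+\sqrt vZ$ is

$$w_v(y)=\frac1{2\pi}\int e^{-\mathrm ity-vt^2/2}\varphi(t)\,dt.$$

Suppose $|y|\ge kv$. The range $|t|>\tau/2$ contributes $O(e^{-cv})$. On the remaining range, replace $\varphi$ by $e^\Psi$ and move the contour to the side $\operatorname{Im}z=-\operatorname{sgn}(y)\tau/k$ of $\mathcal R$. The factor $|e^{-\mathrm izy-vz^2/2}|$ is at most $e^{-\tau v/2}$ on that side and at most $e^{-3v\tau^2/32}$ on the two vertical pieces. Thus

$$w_v(y)\lesssim\sqrt{k\eta/\epsilon}+k^Ce^{-cv},\qquad|y|\ge kv.\tag{4.5}$$

Let $\alpha=\mathrm P(|U|>kv)$, and suppose $\alpha>0$. By Chebyshev's inequality, $\mathrm P(kv<|U|\le\sqrt{2/\alpha})\ge\alpha/2$. Some unit interval in $\{|y|\ge kv\}$ therefore has probability at least $c\alpha^{3/2}$. At its points, $w_v(y)\ge c\alpha^{3/2}/\sqrt v$. Comparison with (4.5) proves the lemma. □

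**Lemma 4.2.** *(i) In each case of (2.6), with a suitable $C$ and for large $n$,*

$$\epsilon\le\ell_n\Delta(\epsilon)+1/n,\qquad0\le\epsilon\le\epsilon_0.\tag{4.6}$$

*(ii) For laws in $\mathcal U_a$ with $1/2<a<1$,*

$$\Delta(\epsilon)\ge\exp\{-C(\ln(C/\epsilon))^{a/(1-a)}\},\qquad0<\epsilon\le\epsilon_0.\tag{4.7}$$

*Proof.* For $\mathcal U_a$ with $0<a<1$, take $v=Ak^{a/(1-a)}$ in (4.2). The left side is at least $c\exp(-CA^ak^{a/(1-a)})$. For a large constant $A$, the term containing $e^{-cv}$ is at most half of this, for every $k\ge4$. Consequently

$$\Delta(\epsilon)\ge\epsilon\exp(-Ck^{a/(1-a)})\qquad\text{whenever }k\ge4,\ k!\ge1/\epsilon.$$

For $\mathcal U_0$, the choice $v=A\ln k$ gives $\Delta(\epsilon)\ge\epsilon k^{-C}$ in the same way. For $\epsilon\ge1/n$, take the least $k$ with $k!\ge n$. Then $k\sim\ln n/\ln\ln n$, which proves (4.6) for the tail classes. Taking $k=\lceil\ln(C/\epsilon)\rceil$ proves (4.7).

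Now assume (P), and write $F=\varphi'/\varphi$. By weak compactness of $\mathcal G_B$, there are finitely many poles $z_1,\dots,z_l$, all nonzero, such that $\max_j|\varphi_{G'}(z_j)|\ge c$ for every $G'\in\mathcal G_B$. Choose a bounded domain $\mathcal O$, with closure in the domain of $F$, that contains these poles and a short real segment $\Sigma\subset[-\tau,\tau]$ around $0$. Let $Q_0$ be a polynomial whose zeros, with multiplicities, are the poles of $F$ in $\overline{\mathcal O}$.

Let $\epsilon$ be small, and take $G,G'$ for which the supremum $\eta$ in (4.1) is at most $\epsilon$. Let $k$ be the least integer with $k!\ge\epsilon^{-2}$, and let $Q$ be the Taylor polynomial of degree $k$ of $(\varphi_{G'}-\varphi_G)/\epsilon$. Since $\varphi(e^{-\epsilon}t)=\varphi(t)-\epsilon t\varphi'(t)+O(\epsilon^2)$,

$$|tF(t)\varphi_{G'}(t)-Q(t)|\lesssim\eta/\epsilon+\epsilon,\qquad|t|\le\tau.$$

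The function $\Xi(z)=Q_0(z)\{zF(z)\varphi_{G'}(z)-Q(z)\}$ is analytic on $\mathcal O$. It is bounded there by $C^k$, by Lemma 1.2(ii), and it is $O(\eta/\epsilon+\epsilon)$ on $\Sigma$. Also $\max_j|\Xi(z_j)|\ge c$.

The two-constants theorem [21, Section 4.3] states that $|\Xi(z)|\le(\sup_\Sigma|\Xi|)^\omega(\sup_{\mathcal O}|\Xi|)^{1-\omega}$, where $\omega>0$ is the harmonic measure of $\Sigma$ at $z$ in $\mathcal O\setminus\Sigma$. Hence $\eta/\epsilon+\epsilon\ge C^{-k}$. Since $k=o(\ln(1/\epsilon))$, we obtain $\Delta(\epsilon)\ge\epsilon C^{-k}/2$ for small $\epsilon$. This gives (4.6) in that range.

The function $\Delta$ is continuous, so it remains to exclude $\Delta(\epsilon)=0$ for $\epsilon>0$. The infimum in (4.1) is attained. If it is zero, iteration yields

$$\varphi(t)\prod_{j\ge0}\varphi_G(e^{-j\epsilon}t)=\prod_{j\ge0}\varphi_{G'}(e^{-j\epsilon}t),\qquad|t|\le\tau.$$

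Both products are characteristic functions of bounded variables. Thus $U$ plus an independent bounded variable has the moments of a bounded variable, and so $U$ is bounded. Then $\varphi$ itself vanishes at all poles of $F$, contrary to (P). □

For a candidate function $\rho$, write $\xi_\rho=\frac12\ln(r/\rho)$. Let $G_I\in\mathcal G_{M^2}$ be the empirical law of the numbers $g(X_i)/f(X_i)$ with $X_i\in I$.

**Lemma 4.3.** *Assume A1–A4. There are a constant $C_1=C_1(M)$ and an event $\Omega_n$ with $\mathrm P(\Omega_n^c)\lesssim e^{-c\ln^2n}$ on which*

$$\sup_{|t|\le1}\big|\hat\Phi_{\rho,I}(t)-\varphi(e^ut)\varphi_{G_I}(e^ut)\big|\le C_1\big(\lambda_I+\sup_I|\xi_\rho-u|\big)\tag{4.8}$$

*for all dyadic $I$ with $\lambda_I\le1$, all candidate functions $\rho$ and all $|u|\le\ln(2M)$.*

*Proof.* There are at most $2n$ such intervals. By Chernoff's bound, all of them satisfy $n_I\ge n|I|/(2M)$ outside an event of the stated probability.

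Condition on such a design, and put $Z_i=Y_i/f(X_i)$. These variables are independent and $\mathrm E|Z_i|\le1+M^2$. Consider the averages over $X_i\in I$ of $e^{\mathrm ivZ_i}$ and of $\min(2,|vZ_i|)$, for $v\in n^{-1}\mathbb Z\cap[-4M,4M]$. By Hoeffding's inequality and a union bound, all of them are within $\lambda_I$ of their means, again outside an event of the stated probability. This defines $\Omega_n$.

The first average has mean $\varphi(v)\varphi_{G_I}(v)$, which is $(1+M^2)$-Lipschitz in $v$. Note that $tY_i/\sqrt{\rho(X_i)}=te^{\xi_\rho(X_i)}Z_i$. Let $v$ be the grid point nearest to $te^u$. Let $v'$ be the least grid point not smaller than $\sup_I|te^{\xi_\rho}-v|$, so that $v'\le2M\sup_I|\xi_\rho-u|+2/n$.

Replacing $te^{\xi_\rho(X_i)}$ by $v$ changes $\hat\Phi_{\rho,I}(t)$ by at most the average of $\min(2,v'|Z_i|)$. This is at most $(1+M^2)v'+\lambda_I$. Since $1/n\le\lambda_I$, (4.8) follows. □

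**Lemma 4.4.** *Assume A1–A4 and take $\kappa=4C_1$. For large $n$ there is a nonrandom candidate $(\mathcal I^*,r^*)$ which is admissible on $\Omega_n$, also with the known-law tests, and which satisfies*

$$\sup_I|(r-r^*)^{(i)}|\le\lambda_I|I|^{-i},\qquad\sup_I|\xi_{r^*}|\le\lambda_I\qquad(I\in\mathcal I^*,\ 0\le i\le m),\tag{4.9}$$

$$W(\mathcal I^*)\le(\ln n)^Cn^{-\tilde p\delta}.\tag{4.10}$$

*Proof.* Let $\mathcal I^*$ consist of the maximal dyadic intervals with $b_I\le\lambda_I/(2M)$, and set $r^*=Q_I$ on each of them. Put $\lambda_0=\ln n/\sqrt n$. By Lemma 1.1, every interval of level $j_1$ satisfies this inequality, for a suitable $j_1$ with $2^{j_1}\sim\lambda_0^{-1/(\beta-1/p+1/2)}$. Thus $\mathcal I^*$ is a partition, and $\max_{\mathcal I^*}\lambda_I\le\lambda_02^{j_1/2}\to0$. It follows that $(\mathcal I^*,r^*)$ is a candidate satisfying (4.9).

If a tested interval $J$ lies in a cell $I$, then $\lambda_I\le\lambda_J$. So (4.8) with $u=0$ gives $|\hat\Phi_{r^*,J}-\varphi\varphi_{G_J}|\le2C_1\lambda_J$ on $[-1,1]$. This verifies the known-law tests. Choosing $G=G_{J'}$ and $G'=G_J$ in (2.2) verifies (2.3).

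The parent of a cell violates the defining inequality. By Lemma 1.1, the cells of level $j$ therefore have total length $\lesssim\min\{1,(\lambda_02^{j(\beta+1/2)})^{-p}\}$. Hence

$$W(\mathcal I^*)\lesssim\sum_{j=0}^{j_1}\min\big\{1,(\lambda_02^{j(\beta+1/2)})^{-p}\big\}\big(\lambda_02^{j(m+1/2)}\big)^{\tilde p}.$$

The summand increases until $2^j\sim\lambda_0^{-1/(\beta+1/2)}$ and is geometric afterwards. Its orders at this point and at $j_1$ are

$$\lambda_0^{2\tilde ps/(2\beta+1)}\qquad\text{and}\qquad\lambda_0^{2\tilde p(s-1/p+1/\tilde p)/(2(\beta-1/p)+1)}.$$

Since $j_1\lesssim\ln n$, (4.10) follows. □

The last two lemmas construct the least favourable noise. Fix $1/2<a<1$ and $0<\zeta<1$, and let $n$ be large. Put

$$L=(\ln n)^{(1-a)/a+\zeta},\qquad T=\lceil L^\zeta\rceil,\qquad K=T^{2N},$$

where $N$ is a fixed integer so large that $K\ge(L\ln n)^{10}$. Choose $k\equiv2\pmod4$ with $20LT^2\le k\le20LT^2+4$. The Taylor polynomial $\cos_k$ of the cosine of degree $k$ then satisfies $\cos_k\le\cos$ on $\mathbb R$.

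Let $V$ have density $\mu$ proportional to $(1+|y|)^{-4}$ on $[-L,L]$. Let $S$ be the sum of $\nu$ independent copies of $V$, where $\nu$ is an independent Poisson variable with mean one. Let $\gamma$ be the density of an independent standard normal variable $Z$, and let $w$ be the density of $Z+S$. Define the even polynomial

$$\Lambda(t):=-t^2/2-(t/T)^{2N}+\mathrm E\cos_k(tV)-1.$$

Then $e^\Lambda$ is the Fourier transform of a real even Schwartz function $w_*$ with integral one. The function $w_*$ may take negative values.

We record two estimates. Put $\Theta(t)=\mathrm E[\cos_k(tV)-\cos(tV)]$ and $\Gamma(t)=-t^2/2-(t/T)^{2N}+\Theta(t)$. On $\mathbb R$, both $\Lambda$ and $\Gamma$ are at most $-t^2/2-(t/T)^{2N}$, and their first two derivatives are $O(L^2e^{L|t|})$. Thus

$$\|(e^\Lambda)^{(i)}\|_1+\|(e^\Gamma)^{(i)}\|_1\le e^{CL^2},\qquad i=0,1,2.\tag{4.11}$$

Also, since $\int\min(\alpha,\alpha'y^{-2})\,dy=4\sqrt{\alpha\alpha'}$,

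$$\int\min\big(Ce^{-K/2},\,e^{CL^2}y^{-2}\big)\,dy\le n^{-3}.\tag{4.12}$$

**Lemma 4.5.** *There is a symmetric random variable $U_0$ with density $w_0$ and variance $\sigma^2\in[1/4,C]$ such that $\|w_0-w_*\|_1\lesssim n^{-2}$. If $c_0$ is below a constant depending only on $a$, the law of $U_0/\sigma$ belongs to $\mathcal U_a$ for large $n$.*

*Proof.* We have $w_*(y)=w(y)+\mathrm Eh(y-S)$, where $h$ has Fourier transform

$$e^{\Gamma(t)}-e^{-t^2/2}=e^{-t^2/2}\big(e^{-(t/T)^{2N}}-1\big)+e^{-t^2/2-(t/T)^{2N}}\big(e^{\Theta(t)}-1\big).$$

In the strip $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}z^{2N}\ge\frac12(\operatorname{Re}z)^{2N}-C$, and hence $|e^{-(z/T)^{2N}}-1|\lesssim|z|^{2N}/K$. Moving the contour to $\operatorname{Im}z=-\operatorname{sgn}y$ shows that the first term contributes $O(K^{-1}e^{-|y|})$ to $h(y)$.

For the second term, move only the segment $[-T^2,T^2]$. On the disc $|z|\le2T^2$,

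$$|\Theta(z)|\le\sum_{j>k}\frac{(2LT^2)^j}{j!}\le2^{-k}\le K^{-1}.$$

The moved segment therefore contributes $O(K^{-1}e^{-|y|})$. The vertical pieces contribute $O(e^{-K/2})$. So do the real tails, because $\Theta\le0$ on $\mathbb R$. By (4.11) we also have $|h(y)|\le e^{CL^2}y^{-2}$. Thus (4.12) gives

$$|h(y)|\le CK^{-1}e^{-|y|}+h_0(y),\qquad h_0\ge0,\quad\|h_0\|_1\le n^{-3}.\tag{4.13}$$

Next we compare $\mathrm Ee^{-|y-S|}$ with $w(y)$. Put $A=1/\min_{[-L,L]}\mu\lesssim L^4$. Since $\gamma(y)\le\int_{-1}^1\gamma(y-z)\,dz$, we have $\gamma(\cdot-x)\le A\,\gamma*\mu$ for $|x|\le L-1$. By iteration, $\gamma(\cdot-x)\le A^i\gamma*\mu^{*i}$ for $|x|\le i(L-1)$. Together with $e^{-|y|}\lesssim\int e^{-|x|}\gamma(y-x)\,dx$, this yields

$$\mathrm Ee^{-|y-S|}\lesssim\sum_{i\ge1}A^ie^{-(i-1)(L-1)}\sum_{j\ge i}\frac{e^{-1}}{(j-i)!}\,\gamma*\mu^{*j}(y).$$

For $j\le\ln n$, use $1/(j-i)!\le(\ln n)^i/j!$. Since $Ae^{-L}\ln n\to0$, these terms sum to at most $CA(\ln n)w(y)$. The other terms have total integral

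$$\sum_{i\ge1}A^ie^{-(i-1)(L-1)}\mathrm P(\nu>\ln n-i)\lesssim An^{-3},$$

because $\mathrm P(\nu>\ln n-i)\le e^{3i}n^{-3}\mathrm Ee^{3\nu}$. As $A\ln n/K\to0$, (4.13) implies

$$|w_*-w|\le w/2+h_1,\qquad h_1\ge0,\quad\|h_1\|_1\le2n^{-3}.$$

Clip $w_*$ pointwise to $[w/2,3w/2]$, add $n^{-2}$ times the Student density with three degrees of freedom, and normalize. The resulting density $w_0$ is even and satisfies $\|w_0-w_*\|_1\lesssim n^{-2}$. Its variance lies between $1/4$ and an absolute constant.

It remains to check the tail. We have

$$\mathrm P(|U_0|>x)\ge c\,\mathrm P(Z+S>x)+cn^{-2}(1+x)^{-3}.$$

Put $x_n=(3\ln n)^{1/a}$ and consider three ranges.

- For $x\le L/2$, a single jump gives $\mathrm P(Z+S>x)\ge c(1+x)^{-3}$.
- For $L/2<x\le x_n$, use $\lceil2x/L\rceil$ jumps in $[L/2,L]$. This gives $\mathrm P(Z+S>x)\ge\exp\{-C(x/L)\ln L\}\ge e^{-x^a}$, since $x_n^{1-a}\ln L/L\to0$.
- For $x>x_n$, we have $n^{-2}\ge e^{-2x^a/3}$, so the Student term suffices.

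Thus $\mathrm P(|U_0|>x)\ge ce^{-x^a}$ for all $x\ge0$, with $c$ depending only on $a$. Dividing by $\sigma$ finishes the proof. □

**Lemma 4.6.** *Put $\epsilon_n=(LK^5)^{-2k}$. There are laws $H_u\in\mathcal G_1$, $|u|\le\epsilon_n$, depending continuously on $u$, with the following property. If $V_u\sim H_u$ is independent of $U_0$, then the total variation distance between the laws of $e^uU_0+V_u$ and $U_0+V_0$ is $O(n^{-2})$, uniformly in $u$.*

*Proof.* The polynomial $\Lambda$ has degree $k$, and its $j$th coefficient is at most $2L^j$ in absolute value. On the disc $|z|\le K^5$,

$$|\Lambda(z)-\Lambda(e^uz)|\le4k^2\epsilon_n(LK^5)^k\le1/2.$$

Hence $A_u(z):=e^{\Lambda(z)-\Lambda(e^uz)}=\sum_{j\ge0}a_jz^j$ satisfies $|A_u-1|\le1$ on this disc. Thus $a_0=1$ and $|a_j|\le K^{-5j}$. The $a_j$ are real and vanish for odd $j$.

Let $H_0$ be uniform on $[-1,1]$. Define a real linear functional on polynomials by

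$$\mathcal F(Q)=\sum_{j\ge0}a_j(-\mathrm i)^j\int Q^{(j)}\,dH_0.$$

As a formal power series, $\sum_l\mathcal F(x^l)(\mathrm iz)^l/l!$ equals $A_u(z)\varphi_{H_0}(z)$.

The Legendre polynomials satisfy $|\mathcal L_l|\le1$ on $[-1,1]$ and $\int\mathcal L_l\,dH_0=0$ for $l\ge1$. For $1\le l\le K$, Lemma 1.2(i) gives $|\mathcal F(\mathcal L_l)|\le\sum_{j\ge1}K^{-3j}\le2K^{-3}$. Therefore

$$dH_u:=\Big(1+\sum_{l=1}^K(2l+1)\mathcal F(\mathcal L_l)\mathcal L_l\Big)dH_0$$

defines a probability law. By orthogonality, $\int Q\,dH_u=\mathcal F(Q)$ for all $Q$ of degree at most $K$.

It follows that $\varphi_{H_u}-A_u\varphi_{H_0}$ has a zero of order greater than $K$ at the origin. It is bounded by $3e^K$ on $|z|\le K$. By the Schwarz lemma, its modulus on $[-2T^2,2T^2]$ is at most $3e^K(2T^2/K)^K\le e^{-K}$.

Now consider

$$\chi(t)=e^{\Lambda(e^ut)}\varphi_{H_u}(t)-e^{\Lambda(t)}\varphi_{H_0}(t).$$

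The preceding bound gives $|\chi(t)|\le e^{-K-t^2/4}$ for $|t|\le2T^2$. For larger $|t|$, each of the two terms satisfies this bound separately. So $\|\chi\|_1\lesssim e^{-K}$, while $\|\chi''\|_1\le e^{CL^2}$ by (4.11). By (4.12), the inverse Fourier transform of $\chi$ has $L^1$ norm at most $n^{-3}$.

This inverse transform is the difference of the two densities in the statement, with $w_*$ in place of $w_0$. Replacing $w_*$ by $w_0$ costs $O(n^{-2})$ by Lemma 4.5. □

### 4.2. Proof of main theorem

**Proof of (a):** The estimators in (2.4) are bounded by a fixed power of $n$. The event $\Omega_n^c$ is therefore negligible, and we work on $\Omega_n$.

Let $\mathcal K$ be the common refinement of $\hat{\mathcal I}$ and $\mathcal I^*$. Each of its cells belongs to one of the two partitions. By minimality and Lemma 4.4,

$$W(\mathcal K)\le2W(\mathcal I^*)\lesssim(\ln n)^Cn^{-\tilde p\delta}.\tag{4.14}$$

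Put $\xi=\frac12\ln(r^*/\hat r)$, so that $|\xi|\le\ln(2M)$. Let $\omega_J$ be the oscillation of $\xi$ on $J$.

■ *Comparison of two intervals.* Let $J,J'$ be dyadic intervals of equal length, each inside a cell of $\mathcal K$. We claim that

$$\Delta(|\xi(x)-\xi(x')|)\lesssim\lambda_J+\omega_J+\omega_{J'},\qquad x\in J,\ x'\in J'.\tag{4.15}$$

This is trivial if $\lambda_J>1$. Otherwise, suppose $u=\xi(x)\ge u'=\xi(x')$. By (4.9), $|\xi_{\hat r}-\xi|\le\lambda_J$ on $J\cup J'$. By (2.3) and (4.8), there are $G,G'\in\mathcal G_{M^2}$ such that, for $|t|\le1$,

$$\big|\varphi(e^ut)\varphi_{G_J}(e^ut)\varphi_G(t)-\varphi(e^{u'}t)\varphi_{G_{J'}}(e^{u'}t)\varphi_{G'}(t)\big|\lesssim\lambda_J+\omega_J+\omega_{J'}.$$

Use $e^ut$ as the new variable. Its range contains $[-\tau,\tau]$, and the factors multiplying $\varphi$ are characteristic functions of laws in $\mathcal G_B$. This proves (4.15).

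When the noise law is known, the extra tests give in the same way

$$\Delta(|\xi(x)|)\lesssim\lambda_J+\omega_J,\qquad x\in J.\tag{4.16}$$

■ *Oscillation within a cell.* Fix $I\in\mathcal K$ and $x_1\in I$. On $I$, the polynomial $Q=\hat r-e^{-2\xi(x_1)}r^*$ is $O(\omega_I)$, and $e^{-2\xi}=e^{-2\xi(x_1)}+Q/r^*$. Lemma 1.2(i), applied to $Q$ and $r^*$, gives $|\xi'|\lesssim\omega_I/|I|$. Thus, for dyadic $J\subset I$ of length $2^{-l}|I|$,

$$\omega_J\lesssim2^{-l}\omega_I,\qquad\lambda_J=2^{l/2}\lambda_I.\tag{4.17}$$

Apply (4.6) and (4.15) to all pairs of such subintervals. This yields

$$\omega_I\le C\ell_n\big(2^{l/2}\lambda_I+2^{-l}\omega_I\big).$$

Choose the least $l$ with $2^l\ge2C\ell_n$. The last term is then absorbed into the left side, and

$$\omega_I\lesssim\ell_n^{3/2}\lambda_I.\tag{4.18}$$

■ *Comparison between cells.* Let $I_0$ be a longest cell of $\mathcal K$, fix $x_0\in I_0$, and put $\hat c=e^{-2\xi(x_0)}$. For $I\in\mathcal K$, use (4.15) with $J=I$ and with the dyadic interval $J'\subset I_0$ of the same length that contains $x_0$. Since $\lambda_{I_0}\le\lambda_I$, (4.6) and (4.18) give

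$$\sup_I|\hat r-\hat cr^*|\lesssim\sup_I|\xi-\xi(x_0)|\lesssim\ell_n^{5/2}\lambda_I.$$

When the noise law is known, (4.16) gives the same bound with $\hat c=1$.

■ *The risk.* By Lemma 1.2(i) and (4.9),

$$\sup_I|\hat r^{(i)}-\hat cr^{(i)}|\lesssim\ell_n^{5/2}\lambda_I|I|^{-i},\qquad I\in\mathcal K,\quad0\le i\le m.$$

Summing over the cells gives

$$\|\hat r^{(i)}-\hat cr^{(i)}\|_{\tilde p}^{\tilde p}\lesssim\ell_n^{5\tilde p/2}W(\mathcal K),\qquad0\le i\le m.\tag{4.19}$$

The function $r^{(m)}$ is bounded, and $\int\hat r$ and $\int r$ are bounded below. Hence

$$\Big\|\hat r_n^{non}-\frac{r^{(m)}}{\int r}\Big\|_{\tilde p}\lesssim\|\hat r^{(m)}-\hat cr^{(m)}\|_{\tilde p}+\|\hat r-\hat cr\|_1.\tag{4.20}$$

Combining (4.14), (4.19) and (4.20), and enlarging $C$ in (2.6), proves (2.5). The known-law statement follows from (4.19) with $\hat c=1$.

**Proof of (b):** The bounds (4.14)–(4.17) did not use any tail condition. Call a cell $I\in\mathcal K$ long if $\lambda_I\le n^{-\delta/2}$. By (4.14), the other cells have total length at most $n^{\tilde p\delta/2}W(\mathcal K)\le n^{-\delta/4}$. In particular, $I_0$ is long.

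Let $x$ lie in a long cell $I$. Take dyadic intervals $J\ni x$ and $J'\ni x_0$ of length $2^{-l}|I|$, where $2^l\sim n^{\delta/3}$. Since $\xi$ is bounded, (4.15) and (4.17) give $\Delta(|\xi(x)-\xi(x_0)|)\lesssim n^{-\delta/3}$. By (4.7),

$$|\xi(x)-\xi(x_0)|\lesssim\eta_n:=\exp\{-c(\ln n)^{(1-a)/a}\}.$$

The cells that are not long contribute a negative power of $n$, so $\|\hat r-\hat cr\|_{\tilde p}\lesssim\eta_n$. When the noise law is known, (4.16) again allows $\hat c=1$.

Let $r_j$ equal $Q_I$ on each dyadic interval $I$ of level $j$. By scaling and equivalence of norms on polynomials, $\|(\Pi_jh)^{(m)}\|_{\tilde p}\lesssim2^{jm}\|h\|_{\tilde p}$ for every $h\in L^{\tilde p}$. Apply this to $h=\hat r-\hat cr_j$ and use Lemma 1.1. We obtain

$$\|(\Pi_j\hat r)^{(m)}-\hat cr^{(m)}\|_{\tilde p}\lesssim2^{jm}\eta_n+2^{-j(s-1/p)}.$$

Take $j=j_*$ and normalize as in (4.20). This proves (2.7).

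**Proof of (c):** Let the design be uniform. In each construction below, all hypotheses share one noise law and satisfy $\int r=1$. The bounds therefore apply to both targets, whether or not the law is revealed.

■ *The bound $n^{-\tilde p\delta}$.* This part is standard. Take $g=0$ and standardized Student noise with three degrees of freedom, which belongs to $\mathcal U_a$ for small $c_0$. Its Fisher information for scale is finite. Hence the squared Hellinger distance between the samples generated by $r,r'\in[1/2,3/2]$ is $\lesssim n\|r-r'\|_2^2$.

Choose of order $2^j$ wavelets $\psi_{j,k}$ with disjoint supports in $(0,1)$, and consider

$$r=1+c2^{-j(\beta+1/2)}\sum_k\varepsilon_k\psi_{j,k},\qquad\varepsilon_k\in\{0,1\},\quad2^j\sim n^{1/(2\beta+1)}.$$

For small $c$, these functions satisfy A1, and changing one $\varepsilon_k$ changes the law of the sample by at most $1/2$ in total variation. Assouad's lemma [22, Chapter 2] gives risk at least $c2^{-js\tilde p}$.

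Next take the pair $1$ and $1+c2^{-j(\beta+1/2-1/p)}\psi_{j,k}$, with $2^j\sim n^{1/(2(\beta-1/p)+1)}$. The two-point bound gives risk at least $c2^{-j\tilde p(s-1/p+1/\tilde p)}$. The larger of the two bounds is $cn^{-\tilde p\delta}$.

■ *The bound for $1/2<a<1$.* Take the noise $U_0/\sigma$ from Lemma 4.5 and $\epsilon_n$ from Lemma 4.6. Let

$$r_0=1,\qquad r_1(x)=1+\epsilon_n\cos(2\pi x),\qquad u_l=\tfrac12\ln r_l\quad(l=0,1).$$

For large $n$, both functions satisfy A1 and $|u_l|\le\epsilon_n$. Let $\vartheta_0,\vartheta_1,\dots$ be independent uniform variables on $(0,1)$. Under hypothesis $l$, use the random mean

$$g_l(x)=\sigma^{-1}H_{u_l(x)}^{-1}\big(\vartheta_{\lfloor n^3x\rfloor}\big),$$

where $H_u^{-1}$ is the quantile function of $H_u$. Every realization is measurable and bounded by $2$, so A2 holds.

With probability at least $1-1/n$, the integers $\lfloor n^3X_i\rfloor$ are distinct. Given such a design, the variables $\sigma Y_i$ are independent, with the laws of $e^{u_l(X_i)}U_0+V_{u_l(X_i)}$. By Lemma 4.6, the two mixture laws of the sample are at total variation distance $O(1/n)$.

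The two targets are at $L^{\tilde p}$ distance of order $\epsilon_n$. Every estimator therefore has maximal risk at least $c\epsilon_n^{\tilde p}$. Finally,

$$\ln(1/\epsilon_n)\lesssim L^{1+2\zeta}\ln L\lesssim(\ln n)^{((1-a)/a+\zeta)(1+2\zeta)}\ln\ln n.$$

Since $\zeta>0$ is arbitrary and the condition on $c_0$ does not depend on $\zeta$, (2.8) follows. □

## 5. Conclusions

Under A1–A4, a noise tail at least of order $\exp(-C\sqrt x)$ allows the normalized variance function and its derivatives to be estimated with the known-mean exponent, although nothing is known about the mean except a bound. The square root is the exact threshold among the classes $\mathcal U_a$. For $1/2<a<1$, the minimax risk over a sufficiently wide class is $\exp\{-(\ln n)^{(1-a)/a+o(1)}\}$.

Three questions remain open. We have not shown that the subpolynomial factors in (2.6) are necessary. The threshold concerns classes of laws, and its least favourable law depends on $n$; condition (P) covers many individual laws with lighter tails but does not classify all of them. Finally, the estimator is defined by a finite-dimensional search for which we give no efficient algorithm.
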